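\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\boldsymbol{Y}^{(n)}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Roc}{Ro\v{c}kov\'{a}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\sf On the Exceptional Sample Sizes in\\ Bernstein-von Mises Theorems for Bayesian CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive priors can bias the posterior distribution of a smooth linear functional. Bernstein-von Mises (BvM) theorems for Bayesian CART have avoided this bias by assuming a self-similar truth or by altering the procedure. We leave the prior as it is, fix an arbitrary truth and ask at which sample sizes the BvM approximation fails. We answer this question in univariate equispaced regression, when the truth and the weight of the functional are H\"older continuous of order above $1/2$. Call a set of sample sizes thin if $\sum 1/m<\infty$, where the sum is over those $m$ for which the set meets $[2^m,2^{m+1})$. For every truth, the posterior is asymptotically normal and correctly centered outside a thin set. Conversely, for every thin set and every non-constant weight, there is an infinitely differentiable truth at which the coverage of credible intervals tends to zero along that set. Barring a degenerate limit, coverage can therefore collapse along $n=2^{k^2}$, but not along $n=2^k$ or $n=k!$. Both statements follow from a sharp square-summability law for the bias across sample sizes.
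\end{abstract}

\section{Introduction}
A Bernstein-von Mises (BvM) theorem says that a posterior distribution is close to a normal law which matches the sampling distribution of its own center. Credible intervals can then be reported as confidence intervals. This paper concerns such theorems for the Bayesian CART priors of Chipman et al.\ (1998) and Denison et al.\ (1998), the first of which is the building block of BART (Chipman et al., 2010).

In infinite-dimensional models, the posterior of a functional may be centered at the wrong place (Castillo, 2012). Priors which select their own dimension are especially exposed, because a feature that is too faint to be worth fitting can still move a functional by more than its standard error. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) gave examples of this {\sl curse of adaptivity}. It is a relative of the non-uniformity of inference after model selection (Leeb and P\"otscher, 2005).

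Three remedies have been pursued. The first restricts the truth: \Roc{} (2019) states an adaptive BvM theorem for Bayesian CART under a self-similarity condition. The second changes the prior. Castillo and \Roc{} (2021) and Castillo and Randrianarisoa (2022), following Ray (2017), force a growing number of layers into a dyadic tree, and Ray and van der Vaart (2020) tailor a prior to the functional. The third corrects the posterior draws afterwards (Yiu et al., 2025; Breunig et al., 2025; Rosa, 2026).

These results leave open how the ordinary posterior behaves at a general truth. Since behavior at a fixed function can differ greatly from worst-case behavior (Brown et al., 1997), we ask: {\sl at how many sample sizes can one and the same regression function be cursed?} We are not aware of earlier work on this question for tree priors.

We consider the regression model
\begin{equation}\label{model}
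Y_i=f_0(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i\stackrel{iid}{\sim}\mN(0,1),\qquad 1\le i\le n,
\end{equation}
and the functional $\Psi(f)=n^{-1}\sum_i a(x_i)f(x_i)$. Throughout, $f_0\in\mH^\alpha$ and $a\in\mH^\gamma$ are fixed H\"older functions on $[0,1]$ with $\alpha,\gamma\in(1/2,1]$. This is the smoothness range in Theorem 5.1 of \Roc{} (2019).

Write $b_m$ for the size of the posterior bias, in units of $n^{-1/2}$, when $2^m\le n<2^{m+1}$. We show that (a) every truth satisfies
\begin{equation}\label{law}
\sum_m \frac{b_m^2}{m}<\infty,
\end{equation}
and that (b) every sequence obeying \eqref{law} is eventually exceeded by the bias at some $C^\infty$ truth. This identifies exactly the sets of sample sizes along which credible intervals can fail. We also (c) replace self-similarity by a far weaker condition under which no sample size has to be excluded.

\subsection{Notation}
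We write $[h]_\gamma$ for the H\"older seminorm and $\osc_Ih=\sup_Ih-\inf_Ih$. For an interval $I$ of length $|I|$, we put $h_I=|I|^{-1}\int_Ih$. A bar, as in $\bar h_I$ or $\bar Y_I$, denotes the average over the design points in $I$. A {\sl grid interval} has the form $(i/n,j/n]$. We put $h^{(n)}(x)=h(\lceil nx\rceil/n)$, so that $\bar h_I=h^{(n)}_I$ for grid intervals. The constants $C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $n$. We always take $n\ge4$ and write $m=m(n)=\lfloor\log_2n\rfloor$.

\section{Rudiments}
Let $\P_0^n$ be the law of the data $\Y$ in \eqref{model}, and let $\bP$ be the joint law of $\Y$ and of a draw from the posterior. Thus $\bP(A_n)\to0$ if and only if $\Pi(A_n\mid\Y)\to0$ in $\P_0^n$-probability. We measure weak convergence with the bounded Lipschitz metric $d_{BL}$, and we put
$$
\langle h,h'\rangle_L=\frac1n\sum_{i=1}^nh(x_i)h'(x_i),\qquad \|h\|_L^2=\langle h,h\rangle_L,\qquad W_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ih(x_i).
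$$

Since $f_0$ is arbitrary, it may be locally constant. A {\sl plateau} is a maximal interval of positive length on which $f_0$ is constant. Plateaus are closed and disjoint. Let $a_\star$ equal $a_U$ on each plateau $U$ and equal $a$ elsewhere, and define
\begin{equation}\label{center}
\Psi_n=\Psi(f_0)+\frac{W_n(a_\star)}{\sqrt n},\qquad V=\int_0^1a_\star^2.
\end{equation}
The function $a_\star$ is bounded, and it is continuous except at the countably many endpoints of plateaus. Hence $a_\star^{(n)}\to a_\star$ in $L^2$ and $\sqrt n(\Psi_n-\Psi(f_0))\rightsquigarrow\mN(0,V)$. Without plateaus, $\Psi_n$ is the efficient estimator $n^{-1}\sum_ia(x_i)Y_i$ and $V=\int a^2$ is the efficient variance. In general $(\int a)^2\le V\le\int a^2$, and \eqref{center} describes an oracle who knows where the plateaus are.

\begin{definition}
A set $S$ of sample sizes is thin if $\sum_{m\in m(S)}1/m<\infty$, where $m(S)=\{m(n):n\in S\}$.
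\end{definition}

A thin set satisfies $\sum_{n\in S}1/(n\log n)<\infty$, so it has logarithmic density zero. The set $\{2^{k^2}\}$ is thin, and so is $\bigcup_k[2^{k^3},2^{k^3+k})$, which has upper natural density one. The sets $\{2^k\}$ and $\{k!\}$ are not thin.

\section{Tree Priors}
A tree that splits at observed values yields a partition $\mT=\{\Omega_k\}_{k=1}^K$ of $(0,1]$ into grid intervals. We call these intervals {\sl cells} and their $K-1$ interior endpoints {\sl cuts}. The regression function is modeled as $f=\sum_k\beta_k\I_{\Omega_k}$. No hyperparameter below depends on $n$.

\subsection{Partition Priors $\pi(\mT)$}
Our results hold for each of the following two priors.

Denison et al.\ (1998) take $\pi(K)\propto\nu^K/K!$ for $1\le K\le n$ and some $\nu>0$. Given $K$, the $\binom{n-1}{K-1}$ partitions are equally likely.

Chipman et al.\ (1998) grow the tree as a Galton-Watson process. A node of depth $d\ge0$ with at least two design points is split with probability
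$$
p_d=p_0(1+d)^{-\delta},\qquad 0<p_0<1,
$$
at a cut drawn uniformly from those which leave both children non-empty. We assume $\delta>1$, which includes the BART default $\delta=2$.

Only three properties of these priors will be used.

\begin{lemma}\label{lem:prior}
For either prior there are a constant $A$ and a sequence $(\epsilon_r)$ with $\epsilon_r^{1/r}\to0$, not depending on $n$, such that the following hold.
\begin{itemize}
\item[(P1)] Adding one cut multiplies $\pi(\mT)$ by at least $n^{-A}$.
\item[(P2)] Dividing a cell with $G$ points into cells with $g_0,\dots,g_r$ points multiplies $\pi(\mT)$ by at most $\epsilon_r\,G/\prod_{i=0}^rg_i$.
\item[(P3)] $\pi(K=1)\ge1/A$ and $\pi(K>k)\le A\e^{-k/A}$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof} Section \ref{pf:prior}. \end{proof}

\subsection{Priors on Step Heights $\pi(\boldsymbol\beta\mid K)$}
The heights $\beta_k$ are independent with a common centered Gaussian or Laplace density $\varrho$. Let $\varrho_g$ be the convolution of $\varrho$ with $\mN(0,1/g)$. Uniformly in $g\ge1$,
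\begin{equation}\label{rho}
C^{-1}\e^{-Cy^2}\le\varrho_g(y)\le C.
\end{equation}
Suppose that a cell $\Omega$ with $G$ points is divided into cells $\Omega_0,\dots,\Omega_r$ with $g_0,\dots,g_r$ points. Integrating out the heights shows that the marginal likelihood is multiplied by
\begin{equation}\label{BF}
(2\pi)^{r/2}\Big(\frac{G}{\prod_ig_i}\Big)^{1/2}\,\frac{\prod_i\varrho_{g_i}(\bar Y_{\Omega_i})}{\varrho_G(\bar Y_\Omega)}\,\exp\Big\{\frac12\sum_{i=0}^rg_i(\bar Y_{\Omega_i}-\bar Y_\Omega)^2\Big\}.
\end{equation}

\section{A Noiseless Scenario}\label{sec:noiseless}
The reason why the curse is rare can be seen without any data. Let $\lambda_m>0$ be detection thresholds with $\lambda_{m+1}\le q\lambda_m$ for some $q<1$. Consider first a procedure which at stage $m$ discards only Haar coefficients $f_{lk}$ that are smaller than $\lambda_m$. Each coefficient is comparable to the threshold for a bounded number of stages, and so
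\begin{equation}\label{toy}
\sum_m\frac1{\lambda_m}\sum_{l,k}|a_{lk}f_{lk}|\,\I(|f_{lk}|\le\lambda_m)\le\frac1{1-q}\sum_{l,k}|a_{lk}|.
\end{equation}
The right side is finite because $\gamma>1/2$. At most stages, the bias is therefore much smaller than the threshold.

Bayesian CART has no fixed basis. A cut can drift as $n$ grows and hide a new piece of signal behind it at every stage. We describe hidden signal by a multiresolution constraint of the kind used by Davies and Kovac (2001).

\begin{definition}
An interval $I$ is $\lambda$-flat for a continuous function $f$ if
$$
\Big|\int_J(f-f_I)\Big|\le\lambda|J|^{1/2}\quad\text{for every interval }J\subset I.
$$
The bias of a finite partition $\mT$ of $(0,1]$ into intervals is
$$
B(\mT)=\sum_{\Omega\in\mT}\int_\Omega a\,(f-f_\Omega)=\sum_{\Omega\in\mT}\int_\Omega(a-a_\Omega)f.
$$
\end{definition}

The no-bias condition of Castillo and Rousseau (2015) corresponds to $\sqrt nB(\mT)\to0$. We record four elementary facts.

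\begin{lemma}\label{lem:elem}
Let $I$ be $\lambda$-flat for $f$.
\begin{itemize}
\item[(a)] Every subinterval of $I$ is $2\lambda$-flat.
\item[(b)] $|\int_Ia(f-f_I)|\le C_\gamma[a]_\gamma\lambda|I|^{\gamma+1/2}$.
\item[(c)] $\osc_If\le2(1+[f]_{1/2})\lambda^{1/2}$.
\item[(d)] If $|f-c|\le\eta$ on an interval $U$, then $|I\cap U|\,|f_I-c|\le\eta+2\lambda|I\setminus U|^{1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $|f_{I'}-f_I|\le\lambda|I'|^{-1/2}$ for $I'\subset I$. For (b), let $Q$ run over the proper dyadic subintervals of $I$, and let $w_Q$ be $a_Q$ minus the average of $a$ over the parent of $Q$. Then $|w_Q|\le2[a]_\gamma|Q|^\gamma$, so that
\begin{equation}\label{atoms}
a=a_I+\sum_Qw_Q\I_Q\ \text{ uniformly on }I,\qquad\sum_Q|w_Q||Q|^{1/2}\le C_\gamma[a]_\gamma|I|^{\gamma+1/2}.
\end{equation}
Apply flatness to each $Q$. Part (c) is immediate if $|I|\le\lambda$. Otherwise compare $f(x)$ and $f_I$ with $f_J$, where $x\in J\subset I$ and $|J|=\lambda$. Part (d) follows from $\int_{I\cap U}(f-f_I)=-\int_{I\setminus U}(f-f_I)$.
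\end{proof}

The following inequality takes the place of \eqref{toy}.

\begin{theorem}\label{thm:square}
Let $f$ be continuous, and let $B_m$ be the supremum of $|B(\mT)|$ over all partitions into intervals that are $\lambda_m$-flat for $f$. Then
$$
\sum_m(B_m/\lambda_m)^2\le C[a]_\gamma^2,
$$
where $C$ depends only on $q$ and $\gamma$.
\end{theorem}
\begin{proof} Section \ref{pf:square}. \end{proof}

The partitions at different stages need not be nested, and the bound does not involve $f$. The proof of Theorem \ref{thm:lower} will show that the exponent $2$ cannot be lowered.

\section{Timing the Curse of Adaptivity}
From now on flatness and $B(\mT)$ refer to $f=f_0$, the prior is any of those in Section 3, and
$$
\lambda_m=\Lambda\sqrt{m2^{-m}},\qquad m\ge2,
$$
with $\Lambda$ as in Lemma \ref{lem:flat} below. We may take $q=\sqrt{3/4}$, and we have $\Lambda^2m\le n\lambda_m^2\le2\Lambda^2m$.

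\subsection{Partitions Supported by the Posterior}
The posterior cuts wherever the signal is visible.

\begin{lemma}\label{lem:flat}
There is a constant $\Lambda$, depending only on the prior, such that with $\bP$-probability tending to one all cells are $\lambda_{m(n)}$-flat and $K\le n^{1/(2\alpha+1)}\log^2n$.
\end{lemma}
\begin{proof} Section \ref{pf:flat}. \end{proof}

The proof compares a partition with a refinement of it. Such comparisons were used for supremum-norm rates by Hoffmann et al.\ (2015) and Castillo and \Roc{} (2021); see \Roc{} and Rousseau (2021) for local rates with free knots. We also need the opposite statement, that the posterior does not cut where there is nothing to see.

\begin{lemma}\label{lem:quiet}
Let $O_n\subset(0,1)$ be deterministic open intervals, let $c\in\mathbb R$ and put $\rho_n=(\log n)^{-3}$. The $\bP$-probability that both of the following hold tends to zero:
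\begin{itemize}
\item[(i)] $\mT$ has a cut in $O_n$ at distance at least $\rho_n$ from both ends of $O_n$;
\item[(ii)] $n\sum_{\Omega\in\mT:\,\Omega\cap O_n\ne\emptyset}|\Omega|\,(f_{0,\Omega}-c)^2\le\frac1{40}\log n$.
\end{itemize}
\end{lemma}
\begin{proof} Section \ref{pf:quiet}. \end{proof}

Together, the two lemmas show that $B(\mT)$ is the only obstacle to the BvM property.

\begin{lemma}\label{lem:expand}
The posterior draw can be coupled with a standard normal variable $Z$, independent of the data, in such a way that
$$
\sqrt n\,(\Psi(f)-\Psi_n)=\sqrt V\,Z-\sqrt n\,B(\mT)+o_{\bP}(1)\qquad\text{as }n\to\infty.
$$
\end{lemma}
\begin{proof} Section \ref{pf:expand}. \end{proof}

\subsection{BvM Outside a Thin Set}
Let $\Pi_n$ denote the posterior distribution of $\sqrt n(\Psi(f)-\Psi_n)$.

\begin{theorem}\label{thm:upper}
Assume model \eqref{model} with any $f_0\in\mH^\alpha$ and $a\in\mH^\gamma$, where $\alpha,\gamma>1/2$. There are numbers $b_m\ge0$ with
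$$
\sum_{m\ge2}\frac{b_m^2}m\le C[a]_\gamma^2,
$$
where $C$ depends only on $\gamma$ and the prior, such that $\bP(\sqrt n|B(\mT)|\le b_{m(n)})\to1$ and
$$
d_{BL}\big(\Pi_n,\mN(0,V)\big)\le b_{m(n)}+o_P(1).
$$
In particular, there is a thin set $S$ such that $\Pi_n\rightsquigarrow\mN(0,V)$ in $\P_0^n$-probability as $n\to\infty$ outside $S$.
\end{theorem}
\begin{proof}
Put $b_m=2^{(m+1)/2}B_m$, so that $b_m^2/m=2\Lambda^2(B_m/\lambda_m)^2$. The three bounds follow from Theorem \ref{thm:square}, Lemma \ref{lem:flat} and Lemma \ref{lem:expand}, respectively. Choose $\eta_m\downarrow0$ with $\sum_mb_m^2/(m\eta_m^2)<\infty$. Then $S=\{n:b_{m(n)}>\eta_{m(n)}\}$ is thin.
\end{proof}

\subsection{Every Thin Set Can Be Exceptional}
If $a$ is constant, then $B(\mT)=0$ and there are no exceptions, in agreement with Theorem 5.2 of \Roc{} (2019). For every other weight, Theorem \ref{thm:upper} is sharp.

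\begin{theorem}\label{thm:lower}
Let $a\in\mH^\gamma$ be non-constant, and let $b_m\ge0$ satisfy $\sum_mb_m^2/m<\infty$. There is a monotone $f_0\in C^\infty[0,1]$ with $V>0$ such that
$$
\bP\big(\sqrt n\,B(\mT)\ge b_{m(n)}\big)\to1\qquad\text{as }n\to\infty.
$$
If $a$ is strictly increasing, then $f_0$ can be taken strictly increasing.
\end{theorem}
\begin{proof} Section \ref{pf:lower}. \end{proof}

The last assertion shows that the exceptions are not caused by plateaus. We can now answer the question of the Introduction. Let $\mathcal C_n$ be the equal-tailed credible interval for $\Psi(f)$ at a fixed level $\xi\in(0,1)$.

\begin{corollary}\label{cor:cover}
Let $a\in\mH^\gamma$ be non-constant. For an infinite set $S$ of sample sizes, the following are equivalent.
\begin{itemize}
\item[(i)] $S$ is thin.
\item[(ii)] For some $f_0\in C^\infty[0,1]$ with $V>0$, $\P_0^n(\Psi(f_0)\in\mathcal C_n)\to0$ along $S$.
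\item[(iii)] For some $f_0\in\mH^\alpha$ with $V>0$, $\liminf_{n\in S}|\P_0^n(\Psi(f_0)\in\mathcal C_n)-\xi|>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Under (i), there is a sequence satisfying \eqref{law} that tends to infinity along $m(S)$. By Theorem \ref{thm:lower} and Lemma \ref{lem:expand}, the posterior of $\sqrt n(\Psi(f)-\Psi(f_0))$ then escapes to $-\infty$ along $S$. This gives (ii), which implies (iii). Outside the thin set of Theorem \ref{thm:upper}, the quantiles of $\Pi_n$ converge to those of $\mN(0,V)$, so the coverage tends to $\xi$. Under (iii), that thin set must contain all but finitely many elements of $S$.
\end{proof}

The two theorems also determine how wide an interval must be in order to cover at all sample sizes.

\begin{corollary}
Let $a\in\mH^\gamma$ be non-constant, let $\widehat\Psi$ be the posterior median and let $L_n>0$. The interval $\widehat\Psi\pm L_n/\sqrt n$ has coverage tending to one at every $f_0\in\mH^\alpha$ if $\liminf L_n/\sqrt{\log n}>0$. Otherwise its coverage has limit inferior zero at some $f_0\in C^\infty[0,1]$.
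\end{corollary}
\begin{proof}
The first claim follows from Lemma \ref{lem:expand}, because $b_m=o(\sqrt m)$ in Theorem \ref{thm:upper}. For the second, choose $n_i$ with distinct $m_i=m(n_i)$ and $\sum_i(L_{n_i}+m_i^{1/4})^2/m_i<\infty$. Apply Theorem \ref{thm:lower} with $b_{m_i}=L_{n_i}+m_i^{1/4}$ and $b_m=0$ for all other $m$.
\end{proof}

\subsection{Self-similarity}
Exceptional sample sizes arise only from truths that are exponentially flat somewhere. Put $\omega(h)=\min_{|I|=h}\osc_If_0$.

\begin{theorem}\label{thm:all}
If $h^{2\gamma-1}\log\omega(h)\to0$ as $h\to0$, then $\Pi_n\rightsquigarrow\mN(0,\int a^2)$ in $\P_0^n$-probability along the full sequence of sample sizes.
\end{theorem}
\begin{proof}
There are no plateaus. Fix $\eta>0$ and put $h_n=\eta(\log n)^{-1/(2\gamma-1)}$, so that $\omega(h_n)=n^{-o(1)}$. By Lemma \ref{lem:elem}(c), all $\lambda_m$-flat cells are eventually shorter than $h_n$. On the event of Lemma \ref{lem:flat}, Lemma \ref{lem:elem}(b) gives $\sqrt n|B(\mT)|\lesssim\sqrt{\log n}\,h_n^{\gamma-1/2}=\eta^{\gamma-1/2}$. As $\eta$ is arbitrary, Lemma \ref{lem:expand} concludes the proof.
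\end{proof}

The condition holds whenever $\omega(h)\gtrsim h^N$ for some $N$. It thus covers every non-constant function that is analytic on $[0,1]$.

\begin{remark}
Self-similarity in \Roc{} (2019) requires the squared $\|\cdot\|_L$ distance from $f_0$ to the step functions on $\mT$ to be at least $M\,\mathrm{diam}(\mT)^{2\alpha}$ for all $\mT$ of small diameter, where $\mathrm{diam}(\mT)^2=\sum_\Omega|\Omega|\,\mathrm{diam}(\Omega)^2$. Take one cell of small length $h$ and all others shorter than $\eta$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$
Mh^{3\alpha}\le h\,\omega(h)^2\le[f_0]_\alpha^2h^{1+2\alpha}.
$$
With constants independent of $n$, the condition can therefore hold in \eqref{model} only for $\alpha=1$, and then it forces $\omega(h)\gtrsim h$. It excludes every smooth function with a critical point, and it implies the condition of Theorem \ref{thm:all}.
\end{remark}

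\section{Discussion}
For a fixed truth, the curse of adaptivity is confined to a thin set of sample sizes, and every thin set is exceptional for some smooth truth. The set depends on the unknown $f_0$, so these results give no coverage guarantee that is uniform over a H\"older ball.

We have treated one tree, one equispaced covariate, a known noise level and independent step heights. Theorem \ref{thm:square} makes no reference to the prior, and it applies equally to the global partition of a univariate forest. To extend Theorem \ref{thm:upper} to BART one would need analogues of Lemmas \ref{lem:flat}--\ref{lem:expand} without the product formula \eqref{BF}. We have not proved these. The range $\gamma\le1/2$, in which the series in \eqref{atoms} may diverge, is also left open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:prior}}\label{pf:prior}
\subsubsection{The Conditionally Uniform Prior}
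Here $\pi(\mT)\propto\nu^K(n-K)!/K$. Adding $r$ cuts multiplies this by
$$
\frac K{K+r}\,\frac{\nu^r}{r!}\binom{n-K}r^{-1}.
$$
For $r=1$ the factor is at least $\nu/(2n)$, which gives (P1). In (P2) we have $n-K\ge G-1$. The number $\binom{G-1}r$ counts the compositions of $G$ into $r+1$ parts. It is at least $\prod_ig_i/\max_ig_i$, since each part but the largest can be chosen freely in $\{1,\dots,g_i\}$. Hence (P2) holds with $\epsilon_r=\nu^r/r!$. Property (P3) is immediate.

\subsubsection{The Galton-Watson Prior}
We measure positions in units of $1/n$. Each node of a tree $\tau$ has a depth $d$ and a range $(y,y']$, and each internal node has a cut. The probability $\pi(\mT)$ is the sum of
$$
w(\tau)=\prod_{\text{internal nodes}}\frac{p_d}{y'-y-1}\prod_{\text{leaves with }y'-y\ge2}(1-p_d)
$$
over the trees that induce $\mT$. Splitting a leaf at a given new cut is injective and multiplies $w$ by at least $p_n(1-p_0)^2/n$, which gives (P1). We have $\pi(K=1)=1-p_0$. Below a fixed depth, $p_d\le1/4$ and the process is dominated by boundedly many subcritical binary Galton-Watson trees. Their sizes have exponential tails, which gives (P3).

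For (P2), let $(u,v]$ be the cell to be divided. Fix $\delta'\in(1,\delta)$ and put $\tilde p_d=p_0(1+d)^{-\delta'}$. Define $\tilde w$, and from it $\tilde\pi$, by replacing $p_d$ with $\tilde p_d$ at the internal nodes whose cut lies in $(u,v)$. In any set of nodes, the $i$th shallowest has depth at least $\lfloor\log_2i\rfloor$. If there are $r$ cuts in $(u,v)$, it follows that
$$
w\le\tilde w\prod_{i=1}^r(1+\lfloor\log_2i\rfloor)^{\delta'-\delta},
$$
with equality for $r=0$. The $r$th root of the product tends to zero. It therefore suffices to show that, for a cut $c\in(u,v)$ separating the cells $(c^-,c]$ and $(c,c^+]$,
\begin{equation}\label{delete}
\tilde\pi(\mT)\le C\,\Gamma\,\tilde\pi(\mT\text{ without }c),\qquad\Gamma=\frac{c^+-c^-}{(c-c^-)(c^+-c)}.
\end{equation}
Indeed, over $r$ successive deletions the factors $\Gamma$ telescope to $G/\prod_ig_i$.

We first note that lifting a subtree by one level multiplies the product of its factors $p$, $\tilde p$ and $1-p$ by at least a positive constant. This is clear for a single leaf. Otherwise, group each leaf with its parent. A group at depth $d$ is multiplied by at least $(1+1/d)\{(1-p_d)/(1-p_{d+1})\}^2$. This exceeds one beyond a fixed depth, and only boundedly many nodes lie above that depth.

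Let $\tau$ induce $\mT$, and let $d$ be the depth of the node with cut $c$. If both children of this node are leaves, pruning them gives a tree $\tau'$ with $\tilde w(\tau)\le C\tilde w(\tau')/(c^+-c^--1)\le C\Gamma\tilde w(\tau')$.

Otherwise we use the deletion rule for binary search trees of Hibbard (1962), choosing the side by convexity. Let $(y_i,c]$ and $(c,y_j']$ be the ranges of the internal nodes that have $c$ as an endpoint, omitting the nodes with cuts $c^-$ and $c^+$. The function
$$
H(x)=\prod_i(x-y_i-1)^{-1}\prod_j(y_j'-x-1)^{-1}
$$
is finite and log-convex on $[c^-,c^+]$, so $H(c)\le\max\{H(c^-),H(c^+)\}$. It is non-decreasing if the left child is a leaf, and non-increasing if the right child is a leaf. Up to reflection, we may thus assume that the right child is internal and that $H(c)\le H(c^+)$.

The node with cut $c^+$ then has a depth $d'>d$ and a range $(c,y']$, and its left child is a leaf. Form $\tau'$ by replacing this node with its right subtree and changing the cut $c$ to $c^+$. The ratio $\tilde w(\tau)/\tilde w(\tau')$ consists of the following factors.
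\begin{itemize}
\item The ranges in $H$ contribute $H(c)/H(c^+)\le1$.
\item If the node with cut $c^-$ has a range $(y,c]$, that range contributes $(c^+-y-1)/(c-y-1)\le(c^+-c^-)/(c-c^-)$.
\item The range of the removed node contributes $1/(y'-c-1)\le1/(c^+-c)$.
\item The splitting probabilities at the cuts $c$ and $c^+$ contribute $\tilde p_{d'}$ or $\tilde p_dp_{d'}/p_d\le\tilde p_{d'}$.
\item The lifted subtree and the two merged leaves contribute at most $C$.
\end{itemize}
Hence $\tilde w(\tau)\le C\Gamma\tilde p_{d'}\tilde w(\tau')$. Given $c$, the tree $\tau$ is determined by $\tau'$, the type of operation and $d'$. Since $\sum_{d'}\tilde p_{d'}<\infty$, summing over $\tau$ proves \eqref{delete}. \qed

\subsection{Proof of Theorem \ref{thm:square}}\label{pf:square}
The bias is linear in $a$. By \eqref{atoms} with $I=(0,1]$ and Minkowski's inequality, it suffices to prove that
\begin{equation}\label{indicator}
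\sum_m(B_m/\lambda_m)^2\le C_q\,h\qquad\text{when }a=\I_{(z,z+h]}.
\end{equation}
Only the cells that have $z$ or $z+h$ in their interior contribute to $B(\mT)$. By reflection, it is enough to bound the contribution of a cell with $z$ in its interior.

{\sl One side of $z$.} Let $v_m$ be the largest $v\le1-z$ for which $[z,z+v]$ is $2\lambda_m$-flat. It exists by continuity, it is positive because $f$ is bounded, and it is non-increasing in $m$. For $0\le s\le v_m$ put $F_m(s)=\int_z^{z+s}(f-f_{[z,z+v_m]})$. Since $F_m(v_m)=0$, flatness gives
$$
|F_m(s)|\le2\lambda_m\min(s,v_m-s)^{1/2}.
$$
With $\phi(s)=\min(1,h/s)$, define
$$
M_m^+=\sup_{0<s\le v_m}\phi(s)|F_m(s)|,\qquad e_m=\sup_{v_{m+1}\le s\le v_m}\phi(s)\min(s,v_m-s)^{1/2}.
$$
We have $\phi\ge\phi(s)/2$ on $[s,s+\min(s,v_m-s)]$. Therefore $e_m^2\le4\int_{v_{m+1}}^{v_m}\phi^2$, and $\sum_me_m^2\le8h$. For $s\le v_{m+1}$,
$$
F_m(s)=F_{m+1}(s)+\frac s{v_{m+1}}F_m(v_{m+1}).
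$$
As $s\phi(s)$ is non-decreasing, we obtain $M_m^+\le M_{m+1}^++2\lambda_me_m$. Since $M_m^+\to0$, this gives $M_m^+/\lambda_m\le2\sum_{j\ge m}q^{j-m}e_j$. By Young's convolution inequality,
\begin{equation}\label{oneside}
\sum_m(M_m^+/\lambda_m)^2\le32h/(1-q)^2.
\end{equation}
If $I^+=[z,z+v]$ is any $2\lambda_m$-flat interval and $s\le\min(h,v)$, then $v\le v_m$ and $s/v\le\phi(v)$. Hence
\begin{equation}\label{useM}
\Big|\int_z^{z+s}(f-f_{I^+})\Big|=\Big|F_m(s)-\frac svF_m(v)\Big|\le2M_m^+.
\end{equation}
We define $M_m^-$ in the same way to the left of $z$.

{\sl Across $z$.} Put $s_k=h2^{-k}$ and $d_k=|\int_z^{z+s_k}f-\int_{z-s_k}^zf|$ for those $k\ge0$ with $s_k\le z$. Let $N_m$ be the supremum of those $d_k$ that satisfy $d_k\le2\lambda_ms_k^{1/2}$. Summing a geometric series for each $k$ gives
\begin{equation}\label{across}
\sum_m(N_m/\lambda_m)^2\le\sum_k\sum_m\frac{d_k^2}{\lambda_m^2}\,\I(d_k\le2\lambda_ms_k^{1/2})\le\sum_k\frac{4s_k}{1-q^2}\le\frac{8h}{1-q^2}.
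\end{equation}

Now let $\Omega$ be $\lambda_m$-flat, and suppose that $z$ divides it into intervals $I^-$ and $I^+$ of lengths $v^-,v^+>0$. Both are $2\lambda_m$-flat. With $t=\min(h,v^+)$, the contribution of $\Omega$ is
\begin{equation}\label{contrib}
\int_z^{z+t}(f-f_\Omega)=\int_z^{z+t}(f-f_{I^+})+\frac{tv^-}{v^-+v^+}(f_{I^+}-f_{I^-}).
\end{equation}
Take the largest $s_k\le\min(h,v^-,v^+)$. Then $tv^-/(v^-+v^+)\le2s_k$. Flatness of $\Omega$ gives $d_k\le2\lambda_ms_k^{1/2}$, so $d_k\le N_m$. By \eqref{useM} and its mirror image,
$$
s_k|f_{I^+}-f_{I^-}|\le2M_m^++2M_m^-+N_m.
$$
Thus \eqref{contrib} is at most $6M_m^++4M_m^-+2N_m$ in absolute value. This bound does not depend on $\Omega$, and \eqref{indicator} follows from \eqref{oneside} and \eqref{across}. \qed

\subsection{Proof of Lemma \ref{lem:flat}}\label{pf:flat}
For a grid interval $J$, put $Z_J=\sqrt{n|J|}\,\bar\varepsilon_J$. By a union bound, the event
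$$
E_n=\big\{\max_J|Z_J|\le3\sqrt{\log n}\big\}
$$
has probability tending to one. On $E_n$, and for large $n$, we have $|\bar Y_J|\le4\sqrt{\log n}$ for all $J$.

Call a grid interval $\Omega$ {\sl bad} if $n|J|(\bar Y_J-\bar Y_\Omega)^2>D\log n$ for some grid interval $J\subset\Omega$. Fix such a $J$. In any partition that has $\Omega$ as a cell, add the endpoints of $J$ as cuts. This map is injective. By (P1), \eqref{rho} and \eqref{BF}, on $E_n$ it multiplies the posterior probability by at least $n^{D/2-C}$, where $C$ depends only on the prior. The posterior probability of having a bad cell is therefore at most $n^{2+C-D/2}$. We take $D=2C+6$.

If $\Omega$ is not bad, then on $E_n$
$$
\Big|\int_J(f_0^{(n)}-\bar f_{0,\Omega})\Big|\le(\sqrt D+6)\sqrt{|J|\log n/n}
$$
for all grid intervals $J\subset\Omega$. The same bound holds for a subinterval of a single grid step, on which the integrand is constant. It thus holds for every interval $J\subset\Omega$ with an extra factor $3$. Since $\|f_0^{(n)}-f_0\|_\infty=o(n^{-1/2})$, the cell is $\lambda_m$-flat for large $n$, with $\Lambda=6(\sqrt D+6)$.

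The bound on $K$ is a standard prior mass argument. Put $K_0=\lceil n^{1/(2\alpha+1)}\rceil$ and $\mathcal B=\{\|f-f_0\|_L\le CK_0^{-\alpha}\}$. Consider $K_0$ nearly equal cells with heights within $K_0^{-\alpha}$ of the cell averages of $f_0$. By (P1) and (P3), $\Pi(\mathcal B)\ge\e^{-CK_0\log n}$. Let $\Delta_n(f)$ be the log-likelihood ratio against $f_0$. Its average under $\Pi(\cdot\mid\mathcal B)$ is Gaussian, with mean and variance $O(K_0)$. By Jensen's inequality, $\int\e^{\Delta_n}d\Pi\ge\e^{-C'K_0\log n}$ with probability tending to one. On the other hand, $\E_0^n\int_{K>k}\e^{\Delta_n}d\Pi\le A\e^{-k/A}$. Markov's inequality with $k=n^{1/(2\alpha+1)}\log^2n$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:quiet}}\label{pf:quiet}
We use a fractional moment bound, as is common for disordered pinning models (Derrida et al., 2009). Rounding the ends of $O_n$ outwards to the grid changes neither the cuts it contains nor the cells it meets, so we assume that they are grid points.

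Let $\mT$ satisfy (i) and (ii), and let $\mathcal S$ be the set of its $r\ge1$ cuts in $O_n$. Let $\Omega_0,\dots,\Omega_r$ be the cells that meet $O_n$, from left to right, and let $\Omega$ be their union. Put $g_i=n|\Omega_i|$, $G=\sum_ig_i$ and $g_i'=n|\Omega_i\cap O_n|$. Let $\mT'$ be $\mT$ with the cuts in $\mathcal S$ removed.

We bound the factors in (P2) and \eqref{BF} on the event $E_n$. Since $|\Omega|\ge2\rho_n$, the average $\bar Y_\Omega$ is bounded, and so is $1/\varrho_G(\bar Y_\Omega)$. The ratio $\max_ig_i/\prod_ig_i$ is non-increasing in each $g_i$, whence
$$
\frac G{\prod_ig_i}\le(r+1)\,\Phi(\mathcal S),\qquad\Phi(\mathcal S)=\frac{\max_ig_i'}{\prod_ig_i'}.
$$
By $(x+y)^2\le\frac98x^2+9y^2$, condition (ii) and $\|f_0^{(n)}-f_0\|_\infty=o(n^{-1/2})$, we have for large $n$
$$
\frac12\sum_ig_i(\bar Y_{\Omega_i}-\bar Y_\Omega)^2\le\frac12\sum_ig_i(\bar Y_{\Omega_i}-c)^2\le\frac9{16}\sum_iZ_{\Omega_i}^2+\frac18\log n.
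$$
Put $\zeta_i=Z_{\Omega_i}^2$ for $0<i<r$. Let $\zeta_0$ be the maximum of $Z_J^2$ over the grid intervals that end at $\min\mathcal S$, and $\zeta_r$ the maximum over those that start at $\max\mathcal S$. Then
$$
\frac{\Pi(\mT\mid\Y)}{\Pi(\mT'\mid\Y)}\le X(\mathcal S):=n^{1/8}C^r\epsilon_r\,\Phi(\mathcal S)^{3/2}\prod_{i=0}^r\e^{9\zeta_i/16}.
$$
The right side does not depend on $\mT'$, and $\mT$ is determined by $(\mathcal S,\mT')$. On $E_n$, the posterior probability in question is therefore at most $\sum_{\mathcal S}X(\mathcal S)$, where the sum is over the sets of cuts in $O_n$ that satisfy (i).

We estimate the moment of order $4/5$ of this sum. For fixed $\mathcal S$ the $\zeta_i$ are independent, and $\E\e^{9\zeta_i/20}=\sqrt{10}$ for $0<i<r$. For $\zeta_0$ and $\zeta_r$, divide the possible values of $n|J|$ into $O(\log n)$ ranges $[1.1^k,1.1^{k+1})$. By L\'evy's maximal inequality, the tail of the maximum over one range is at most twice that of $1.1\chi_1^2$. Since $1.1\times9/20<1/2$, we get $\E\e^{9\zeta_i/20}\lesssim\log n$ for $i=0,r$.

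A set $\mathcal S$ of size $r$ is determined by $g_0',\dots,g_r'$, whose sum is fixed. By (i), at least two of them are at least $n\rho_n/(r+1)$. Choosing the positions of the two largest, and summing freely over all but the largest, gives
$$
\sum_{|\mathcal S|=r}\Phi(\mathcal S)^{6/5}\le(r+1)^2\Big(\sum_{g\ge1}g^{-6/5}\Big)^{r-1}\sum_{g\ge n\rho_n/(r+1)}g^{-6/5}\le C^r(n\rho_n)^{-1/5}.
$$
Consequently
$$
\E\Big(\sum_{\mathcal S}X(\mathcal S)\Big)^{4/5}\le\sum_{\mathcal S}\E X(\mathcal S)^{4/5}\lesssim n^{1/10}(\log n)^2(n\rho_n)^{-1/5}\sum_{r\ge1}C^r\epsilon_r^{4/5}.
$$
The series converges because $\epsilon_r^{1/r}\to0$, so the right side tends to zero. \qed

\subsection{Proof of Lemma \ref{lem:expand}}\label{pf:expand}
Let $a_\mT=\sum_\Omega\bar a_\Omega\I_\Omega$. We work on $E_n$ and on the event of Lemma \ref{lem:flat}.

{\sl The step heights.} Given $\mT$ and the data, the heights are independent. For a cell $\Omega$ with $g$ points, couple its height by quantiles with $\beta_\Omega^0\sim\mN(\bar Y_\Omega,1/g)$. For Gaussian $\varrho$, the posterior is $\mN(\kappa\bar Y_\Omega,\kappa/g)$ with $0\le1-\kappa\le C/g$. For Laplace $\varrho$ with rate $\vartheta$, it lies between $\mN(\bar Y_\Omega-\vartheta/g,1/g)$ and $\mN(\bar Y_\Omega+\vartheta/g,1/g)$ in the likelihood ratio order. In both cases the conditional mean of $|\beta_\Omega-\beta_\Omega^0|$ is at most $C\sqrt{\log n}/g$.

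Replacing the heights by the $\beta_\Omega^0$ thus changes $\sqrt n\Psi(f)$ by $O(K\sqrt{\log n/n})=o(1)$ in conditional mean. It follows that
\begin{equation}\label{decomp}
\sqrt n(\Psi(f)-\Psi_n)=\|a_\mT\|_LZ-\sqrt n\langle a-a_\mT,f_0\rangle_L+W_n(a_\mT-a_\star)+o_{\bP}(1),
\end{equation}
where $Z$ is standard normal given $\mT$ and the data. The inner product is the bias $B(\mT)$ computed with $a^{(n)}$ and $f_0^{(n)}$, so it equals $B(\mT)+O(n^{-\alpha}+n^{-\gamma})$. It remains to show that $\|a_\mT-a_\star\|_L$ and $W_n(a_\mT-a_\star)$ are $o_{\bP}(1)$.

{\sl The norm.} Fix $x\in(0,1)$ which is not an endpoint of a plateau. Let $U=[u,v]$ be the plateau containing $x$, or $U=\{x\}$ if there is none. By Lemma \ref{lem:elem}(c) and the maximality of $U$, we have $|\Omega\setminus U|\to0$ uniformly over the $\lambda_m$-flat intervals $\Omega$ that meet $U$. If $U=\{x\}$, this gives $a_\mT(x)\to a(x)=a_\star(x)$.

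Otherwise, let $c$ be the value of $f_0$ on $U$, and take $O_n=(u+\eta,v-\eta)$ for a small $\eta>0$. Cells inside $U$ contribute nothing to the sum in Lemma \ref{lem:quiet}(ii). At most two other cells meet $O_n$, and they satisfy $|\Omega\cap U|\ge\eta$. For these, Lemma \ref{lem:elem}(d) gives $|f_{0,\Omega}-c|=o(\lambda_m)$. Hence (ii) holds for large $n$, and with $\bP$-probability tending to one there is no cut in $[u+2\eta,v-2\eta]$. As $\eta$ is arbitrary, the cell containing $x$ converges to $U$.

Thus $a_\mT(x)\to a_\star(x)$ in $\bP$-probability for almost every $x$. By bounded convergence, $\|a_\mT-a_\star\|_L^2=\int(a_\mT-a_\star^{(n)})^2=o_{\bP}(1)$.

{\sl The noise term.} By the intermediate value theorem, $a_\mT$ and $a_\star$ belong to the class $\mathcal G$ of functions $a\circ\psi$ with $\psi:[0,1]\to[0,1]$ non-decreasing. These $\psi$ have $L^2(Q)$ metric entropy at most $C/\epsilon$ at radius $\epsilon$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Since $\|a\circ\psi-a\circ\psi'\|_L\le[a]_\gamma\|\psi-\psi'\|_L^\gamma$, the entropy of $\mathcal G$ is at most $C\epsilon^{-1/\gamma}$. Dudley's entropy bound (ibid., Corollary 2.2.8) yields, uniformly in $n$,
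$$
\E\sup_{h,h'\in\mathcal G:\,\|h-h'\|_L\le\eta}|W_n(h-h')|\lesssim\int_0^\eta\epsilon^{-1/(2\gamma)}d\epsilon.
$$
The right side tends to zero with $\eta$, because $\gamma>1/2$. Hence $W_n(a_\mT-a_\star)=o_{\bP}(1)$, and the lemma follows from \eqref{decomp}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
We build a function that rises from a plateau so gently that, at stage $m$, the cell covering the plateau also covers a layer of signal of width about $\ell_m$. This produces a standardized bias of order $\sqrt{m\ell_m}$, while the widths only have to be summable.

\subsubsection{Construction of the Truth}
Since $a$ is not constant, there is a $z\in(0,1)$ with $\theta=a(z)-a_{[0,z]}\ne0$. Otherwise $z\mapsto a_{[0,z]}$ would have zero derivative. Replacing $f_0$ by $-f_0$ preserves the law of $\mT$ and reverses the sign of $B(\mT)$, so it suffices to treat $\theta>0$. We may also assume $b_m\ge m^{-1/2}$.

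Choose $1\le R_j\to\infty$ with $\sum_jR_j^2b_j^2/j<\infty$, and put
$$
\ell_m=c_0\sum_{j\ge2}\frac{R_jb_j^2}j\,\e^{-|m-j|/R_j}.
$$
This sequence is summable, and we choose $c_0$ so that $\sum_{m\ge2}\ell_m=1-z$. We have
\begin{equation}\label{ell}
\ell_m\gtrsim m^{-2},\qquad m\ell_m/b_m^2\to\infty,\qquad\ell_{m+1}/\ell_m\to1.
\end{equation}
The first two relations come from the term $j=m$. The third holds because, for any $R$, the finitely many terms with $R_j\le R$ are exponentially small in $m$ and hence $o(\ell_m)$.

Put $z_j=z+\sum_{i\ge j}\ell_i$, $J_j=(z_{j+1},z_j]$ and $s_j=\lambda_j\ell_j^{-3/2}$. Let $\chi\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$ and increase strictly in between. Let $f_0$ be the continuous function with $f_0=0$ on $[0,z]$ and
$$
f_0'(x)=s_{j+1}+(s_j-s_{j+1})\,\chi\big((x-z_{j+1})/\ell_j\big)\qquad\text{for }x\in J_j.
$$
On $J_j$, the derivative of order $i+1$ is $O(s_j\ell_j^{-i})$, which tends to zero as $j\to\infty$. So $f_0$ is non-decreasing and infinitely differentiable. Its only plateau is $[0,z]$, and $V=0$ would force $\theta=0$. Since $\lambda_{j+1}/\lambda_j\to2^{-1/2}$, we have uniformly in $j$
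\begin{equation}\label{profile}
f_0'\asymp\lambda_j\ell_j^{-3/2}\quad\text{and}\quad f_0\asymp\lambda_j\ell_j^{-1/2}\qquad\text{on }J_j.
\end{equation}

\subsubsection{The Long Cell}
We work on the event that all cells are $\lambda_m$-flat. Let $J=\Omega\cap J_j$ for a cell $\Omega$. The integrals of $f_0$ over the two halves of $J$ differ by at least $C^{-1}s_j|J|^2$, by \eqref{profile}. They differ by at most $2\lambda_m|J|^{1/2}$, by flatness. Hence
\begin{equation}\label{short}
|\Omega\cap J_j|\le C\ell_j\,q^{2(m-j)/3}\qquad\text{for }j\le m.
\end{equation}
Fix $k\ge1$ with $Cq^{2k/3}<1$. No cell contains a $J_j$ with $j\le m-k$. So the cells that meet $[0,z_{m-k+1}]$ lie in $[0,z_{m-k}]$, and every other cell meets at most two of the $J_j$.

We apply Lemma \ref{lem:quiet} with $c=0$ and $O_n=(0,z_{m+2R})$, for a fixed large integer $R$. By Jensen's inequality, the cells inside $[0,z_{m+R}]$ satisfy
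$$
\sum|\Omega|f_{0,\Omega}^2\le\int_0^{z_{m+R}}f_0^2\le Cq^{2R}\lambda_m^2.
$$
At most one other cell meets $O_n$. For large $m$ its length is at least $z_{m+R}-z_{m+2R}\ge R\ell_m/2$, and $\int_\Omega f_0\le\int_0^{z_{m-k}}f_0\le C\lambda_m\ell_m^{1/2}$. Therefore $|\Omega|f_{0,\Omega}^2\le C\lambda_m^2/R$. These constants do not depend on $R$, and $n\lambda_m^2\lesssim\log n$. We can thus fix $R$ so that condition (ii) holds for large $n$.

By \eqref{ell}, $\rho_n=o(\ell_{m+2R})$. With $\bP$-probability tending to one, there is therefore a cell $\Omega^*$ with
$$
[\rho_n,z_{m+2R+1}]\subset\Omega^*\subset[0,z_{m-k}].
$$

\subsubsection{The Bias}
On $\Omega^*\cap(z,1]$ we have $a-a_{\Omega^*}=\theta+o(1)$. By \eqref{profile}, the contribution of $\Omega^*$ to $B(\mT)$ is
\begin{equation}\label{main}
\int_{\Omega^*}(a-a_{\Omega^*})f_0\ge\frac\theta2\int_{J_{m+2R+1}}f_0\gtrsim\lambda_m\ell_m^{1/2}.
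\end{equation}
The cells to its left contribute zero. By Lemma \ref{lem:elem}(b), those to its right contribute $O(\lambda_m\sum|\Omega|^{\gamma+1/2})$. Among the latter, the cells that meet $[0,z_{m-k+1}]$ have total length $O(\ell_m)$, so their part of the sum is $O(\ell_m)$. For the rest, \eqref{short} gives
$$
\sum_\Omega|\Omega|^{\gamma+1/2}\le2\sum_{j\le m-k}\sum_\Omega|\Omega\cap J_j|^{\gamma+1/2}\lesssim\sum_{j\le m}\ell_j\,q^{(2\gamma-1)(m-j)/3}\lesssim\ell_m,
$$
where the last step uses $\ell_{j+1}/\ell_j\to1$. As $\ell_m=o(\ell_m^{1/2})$, the term \eqref{main} dominates. Thus $\sqrt nB(\mT)\gtrsim\sqrt{m\ell_m}$, and by \eqref{ell} this eventually exceeds $b_m$.

\subsubsection{A Strictly Increasing Truth}
Let $a$ be strictly increasing. We keep $f_0$ on $[z,1]$ and tilt the plateau. Choose $z=t_1>t_2>\dots\to0$ such that $t_j-t_{j+1}\gtrsim j^{-2}$, $t_{2j}/t_j\to1$ and
\begin{equation}\label{slow}
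z_{m-k}-z=o(t_m),\qquad\theta_m\sqrt{m\ell_m}/b_m\to\infty,\qquad\text{where }\theta_m=a(z)-a_{[z-t_m/4,\,z_{m-k}]}.
\end{equation}
To see that this is possible, note that \eqref{slow} holds for each constant sequence in $(0,z]$ and is preserved when $t_m$ is increased. By a diagonal argument, it holds for all sequences that tend to zero slowly enough. One may take $t_j=1/i+1/j$ for $j_i\le j<j_{i+1}$, with $j_i$ increasing rapidly, and adjust finitely many terms. On $[0,z]$ put
$$
f_0(x)=-\sum_{j\ge1}2^{-j}\chi\Big(\frac{z-x-t_{j+1}}{t_j-t_{j+1}}\Big).
$$
Now $f_0$ is strictly increasing and infinitely differentiable on $[0,1]$, with $f_0(z-t_j)=-2^{1-j}$ and $V=\int a^2>0$. The bound \eqref{short} is unchanged.

Take $O_n=(z-t_m/2,z_{m+2R})$ and $U=[z-t_m,z]$, so that $|f_0|\le2^{1-m}$ on $U$. The cells that meet $O_n$ and do not extend to the left of $U$ are bounded as before, because $2^{-m}=o(\lambda_m\ell_m^{1/2})$. At most one further cell $\Omega$ meets $O_n$, and it has $|\Omega\cap U|\ge t_m/2$. By Lemma \ref{lem:elem}(c), it does not reach $z-t_{\lfloor m/8\rfloor}$. Hence
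$$
|\Omega\setminus U|\le(t_{\lfloor m/8\rfloor}-t_m)+(z_{m-k}-z)=o(t_m).
$$
Lemma \ref{lem:elem}(d) and $t_m\gtrsim1/m$ give $|\Omega|f_{0,\Omega}^2=o(\lambda_m^2)$. By Lemma \ref{lem:quiet}, with $\bP$-probability tending to one there is a cell $\Omega^*$ with $[z-t_m/4,z_{m+2R+1}]\subset\Omega^*\subset[0,z_{m-k}]$.

By Chebyshev's inequality for monotone functions, every other cell makes a non-negative contribution to $B(\mT)$, and $\int_{\Omega^*}(a-a_{\Omega^*})\min(f_0,0)\ge0$. On $\Omega^*\cap(z,1]$ we have $a-a_{\Omega^*}\ge\theta_m$. As in \eqref{main}, it follows that $\sqrt nB(\mT)\gtrsim\theta_m\sqrt{m\ell_m}$, which eventually exceeds $b_m$ by \eqref{slow}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Breunig, C., Liu, R. and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

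Brown, L., Low, M. and Zhao, L. (1997). Superefficiency in nonparametric function estimation. {\it Ann. Statist.} 25.

Castillo, I. (2012). Semiparametric Bernstein-von Mises theorem and bias, illustrated with Gaussian process priors. {\it Sankhy\=a A} 74.

Castillo, I. and Randrianarisoa, T. (2022). Optional P\'olya trees: posterior rates and uncertainty quantification. {\it Electron. J. Stat.} 16.

Castillo, I. and \Roc{}, V. (2021). Uncertainty quantification for Bayesian CART. {\it Ann. Statist.} 49.

Castillo, I. and Rousseau, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. {\it Ann. Statist.} 43.

Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. {\it J. Amer. Statist. Assoc.} 93.

Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. {\it Ann. Appl. Stat.} 4.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. {\it Ann. Statist.} 29.

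Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. {\it Biometrika} 85.

Derrida, B., Giacomin, G., Lacoin, H. and Toninelli, F. (2009). Fractional moment bounds and disorder relevance for pinning models. {\it Comm. Math. Phys.} 287.

Hibbard, T. (1962). Some combinatorial properties of certain trees with applications to searching and sorting. {\it J. ACM} 9.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. {\it Ann. Statist.} 43.

Leeb, H. and P\"otscher, B. (2005). Model selection and inference: facts and fiction. {\it Econometric Theory} 21.

Ray, K. (2017). Adaptive Bernstein-von Mises theorems in Gaussian white noise. {\it Ann. Statist.} 45.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. {\it Ann. Statist.} 48.

Rivoirard, V. and Rousseau, J. (2012). Bernstein-von Mises theorem for linear functionals of the density. {\it Ann. Statist.} 40.

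\Roc{}, V. (2019). On semi-parametric Bernstein-von Mises theorems for BART. arXiv:1905.03735.

\Roc{}, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.

Rosa, P. (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.

van der Vaart, A. and Wellner, J. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. {\it J. R. Stat. Soc. Ser. B} 87.

\endgroup
\end{document}
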